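# Randomized G-optimal design with a near-linear loss at every sample size

Claude

*Autonomous unpublished manuscript*

## Abstract

An experimental design decides where to observe a linear model. When the number of observations is unknown in advance, as in best arm identification, the designs used at different sample sizes must be nested. We measure such a design by the number of observations it loses against the relaxed G-optimal design. In dimension $d$, independent sampling can lose order $\sqrt n$ of its $n$ observations. The standard bounds are about $d^2/2$ for apportionment and $d\log n$ for the greedy strategy. We prove that every compact set of experiments admits a random sequence whose expected loss is at most $C_\varepsilon d^{1+\varepsilon}$ at every sample size, for any fixed $\varepsilon>0$. The bound depends on neither the horizon nor the number or conditioning of the experiments. Its exponent is optimal, since a loss of $d-1$ can be unavoidable even when $n$ is known. We also derive the consequence for linear bandits.

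## 1 Introduction

Experimental design asks which measurements should be taken to estimate a parameter accurately. In linear regression, the G criterion is the largest prediction variance over the available experiments. If fractional numbers of measurements are allowed, its optimal value with $n$ observations is $d/n$ [2]. An actual design whose criterion equals $d/(n-\ell)$ has therefore lost $\ell$ observations.

This criterion governs static strategies for best arm identification in linear bandits [5, 6]. There the stopping time depends on unknown gaps, so one sequence of experiments has to perform well at all sample sizes.

For a known $n$ the problem is well understood. A design that is locally optimal under exchanges loses at most $d-1$ observations ([7], [8, Lemma 3.4]). These designs are not nested, however, and concatenating them along a doubling schedule only bounds the loss by $d\log n$ at the doubling times.

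Three families of nested designs are in common use.

- **Independent sampling.** Rizk, Colin, Thomas and Draief [1] analyze sampling from the optimal distribution and obtain a relative error $O(n^{-1/2})$. This is a loss of order $\sqrt n$, which is attained on the canonical basis.
- **Greedy selection.** For Wynn's rule [3], the usual determinant argument gives an average loss $O(d\log n)$, as recalled in Lemma C.1. This bound grows with the horizon.
- **Apportionment.** The loss is at most the size of the support of the optimal distribution [4]. This is uniform in $n$, but the support can have about $d^2/2$ points.

Spectral rounding [9, 10] loses $O(\sqrt{nd})$ at one prescribed $n$, and $O(d^{3/2})$ if it is applied only to the fractional parts of a design with small support. Prefix discrepancy methods [11] control each direction separately. A union bound over a general set of experiments then costs a factor $\sqrt d$, which leads to the same exponent $3/2$. We know of no earlier bound for nested designs with a smaller exponent that is uniform in $n$ and in the set of experiments.

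We show that the correct exponent for randomized nested designs is $1$. Thus not knowing the sample size multiplies the worst-case loss by at most $d^{o(1)}$. Section 2 fixes the notations. Section 3 states the result and the two constructions behind it, and Section 4 applies it to linear bandits. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Definitions and notations

For symmetric matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$, $\|A\|$ is the Frobenius norm, and $\preceq$ is the Loewner order. Measures are nonnegative and finitely supported, and $|\nu|$ is the mass of $\nu$. An *integer measure* is a multiset of experiments. The letter $C$ denotes an absolute constant that may change from line to line.

### 2.2 Experimental design for linear regression

Let $\mathcal X\subset\mathbb R^d$ be compact and span $\mathbb R^d$. Experiment $x$ returns $\theta_\star^\top x$ plus independent noise of unit variance, and repetitions are allowed. After $x_1,\dots,x_n$, the least squares estimator has covariance $S_n^{-1}$, where $S_n=\sum_{i\le n}x_ix_i^\top$. The G criterion is $f_G(S^{-1})=\max_{x\in\mathcal X}x^\top S^{-1}x$. Its reciprocal is
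$$r(S)=\max\{t\ge0:\ S\succeq t\,xx^\top\text{ for all }x\in\mathcal X\}.$$
This expression vanishes for singular $S$ and satisfies $r(S+S')\ge r(S)+r(S')$.

The Kiefer–Wolfowitz theorem [2] gives a probability measure $\mu$ on $\mathcal X$ such that, after a linear change of coordinates,
$$\sum_x\mu_x\,xx^\top=I/d,\qquad x^\top x\le1\ \text{ on }\mathcal X,\qquad x^\top x=1\ \text{ on the support of }\mu .$$
We work in these coordinates. They imply $r(S_n)\le n/d$, and the relaxed optimum is $f^\star_{G,n}=d/n$.

**Definition 2.1 (Loss).** The loss of a sequence at time $n$ is $\ell_n=n-d\,r(S_n)$. Its G-efficiency is
$$f^\star_{G,n}/f_G(S_n^{-1})=1-\ell_n/n .$$

One always has $0\le\ell_n\le n$ and $\ell_{n+1}\le\ell_n+1$.

## 3 Convergence analysis

**Theorem 3.1.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that the following holds for every $d$ and every compact spanning set $\mathcal X\subset\mathbb R^d$.*

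1. *There is an infinite sequence in $\mathcal X$ such that*
$$\frac1N\sum_{n=1}^N\ell_n\le C_\varepsilon d^{1+\varepsilon}\qquad\text{for all }N\ge1 .$$
2. *There is a random infinite sequence in $\mathcal X$ such that $\mathbb E\,\ell_n\le 2C_\varepsilon d^{1+\varepsilon}$ for all $n\ge1$. Equivalently,*
$$\mathbb E\,\frac{f^\star_{G,n}}{f_G(S_n^{-1})}\ \ge\ 1-\frac{2C_\varepsilon d^{1+\varepsilon}}{n}.$$

On the canonical basis, every design has $r(S_n)\le\lfloor n/d\rfloor$. Its loss is then at least $d-1$ whenever $n\equiv-1\pmod d$, so the exponent cannot be lowered below $1$.

The second statement follows from the first. Draw $U$ uniformly in $[0,1)$ and interleave two copies of the deterministic sequence, so that at time $n$ they have reached positions $\lfloor Un\rfloor$ and $n-\lfloor Un\rfloor$. Both positions are nondecreasing in $n$. They are uniform on $\{0,\dots,n-1\}$ and $\{1,\dots,n\}$, respectively. Since $r$ is superadditive, the total loss is at most the sum of the two losses.

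### 3.1 A refined approach of the rounding

For each experiment, set
$$a_x=xx^\top-\frac{x^\top x}{d}I,\qquad c_x=\frac{1-x^\top x}{d}.$$
The matrices $a_x$ belong to the space $\mathcal H$ of traceless symmetric matrices, of dimension $D=d(d+1)/2-1$, and $\|a_x\|\le1$. Extend $a$ and $c$ linearly to measures, so that $a(\mu)=0$ and $c(\mu)=0$. If $\Omega$ is the multiset of the first $n$ experiments, then
$$S_n=\big(n/d-c(\Omega)\big)I+a(\Omega).\tag{1}$$

Here $a(\Omega)$ is a rounding error, which can be repaired later, while $c(\Omega)$ is a permanent loss. An experiment with $c_x\approx1/n$ is absent from $\mu$, yet it may have the largest variance at time $n$. Using it repairs that variance but increases $c(\Omega)$. A set may contain such experiments at arbitrarily many scales $n$, and the main task is to make their cost summable over all scales.

**Definition 3.1 (Good matrix).** A matrix $w\in\mathcal H$ is *$L$-good at scale $\lambda$* if
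$$\langle a_x,w\rangle\ge-L(1+\lambda c_x)\qquad\text{for all }x\in\mathcal X .$$

This is a convex condition. Levels add under sums, and every $w$ is $\|w\|$-good.

In the rest of this subsection and in the appendices, $\mathcal X$ is finite, $Q\ge2$ is a fixed integer, and $d$ is large in terms of $Q$. Appendix C.4 removes the restrictions on $\mathcal X$ and $d$. Put
$$Y=d^{30},\qquad H=\lceil d^{33/Q}\rceil,\qquad \eta=e^{-(\log d)^2},\qquad\lambda_0=Y\lceil\eta^{-2}\rceil,\qquad R_\lambda=\lambda/Y .$$
The scales are $\Lambda=\{\lambda_0,2\lambda_0,4\lambda_0,\dots,\lambda_{\max}\}$. No bound will depend on $\lambda_{\max}$.

The *charge* of a family of measures $\nu^\lambda$ and matrices $z^\lambda\in\mathcal H$ is
$$\sum_{\lambda\in\Lambda}\Big(R_\lambda\|a(\nu^\lambda)\|^2+\frac{\|z^\lambda\|^2}{R_\lambda}+\lambda\,c(\nu^\lambda)\Big).$$
Two measures are *equivalent* if they have the same $a$, the same $c$ and the same mass.

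The first construction gives, at each scale, an almost integral cycle that can be repeated many times.

**Proposition 3.2 (Cycles).** *For each $\lambda\in\Lambda$ there are $z^\lambda\in\mathcal H$ and a finite list of steps with sum $N^\lambda$. Each step is either one experiment or a* fractional step*, meaning a measure of mass at most $1$. They satisfy:*

1. *For every partial sum $N$ of the list, including the empty one, $a(N)+z^\lambda$ is $H$-good at scale $\lambda$.*
2. *$Y\le|N^\lambda|\le HY$, and the fractional steps have total mass at most $d^3$.*
3. *The charge of $(N^\lambda,z^\lambda)$ is at most $HY$.*

The second construction handles the fractional steps. It uses many experiments, but it is rarely needed.

**Proposition 3.3 (Corrections).** *There are measures $\pi^\lambda$ of mass at most $d^{13}$ and matrices $\tilde z^\lambda\in\mathcal H$, of charge at most $d^{15}$, with the following property. For every $\lambda\in\Lambda$ and every $w\in\mathcal H$ with $\|w\|\le d^2$, there are an integer measure $F$ and a measure $F^\circ$ such that:*

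- *$w+a(F)+\tilde z^\lambda$ is $3$-good at scale $\lambda$;*
- *$F+F^\circ$ is equivalent to $\pi^\lambda$.*

These propositions are proved in Appendices A and B. Appendix C deduces Theorem 3.1 from them.

## 4 Application to best arm identification

Suppose that there are $K$ arms, that the noise is $1$-subgaussian, and that the best arm leads by a gap $\Delta>0$. Pull arms along the random sequence of Theorem 3.1, which is independent of the rewards. Let
$$\beta_n^2=2\log\frac{\pi^2n^2K}{3\delta},\qquad w_n=\beta_n\sqrt{f_G(S_n^{-1})}.$$
Stop when one estimated mean exceeds all the others by more than $2w_n$.

**Corollary 4.1.** *With probability at least $1-\delta-\delta'$, this rule returns the best arm no later than the first $n$ such that*
$$n>\frac{16\,d\,\beta_n^2}{\Delta^2}+\frac{2C_\varepsilon d^{1+\varepsilon}}{\delta'}.$$

*Proof.* Condition on the sequence. As in [5], a union bound shows that, with probability $1-\delta$, all prediction errors at all times $n$ are at most $w_n$. On this event the answer is correct, and the rule stops once $4w_n<\Delta$. This condition reads $n-\ell_n>16d\beta_n^2/\Delta^2$. Markov's inequality for $\ell_n$ concludes. ∎

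The first term is what the same analysis gives for the relaxed design. The extra cost of pulling actual arms depends on neither $\Delta$ nor $K$.

## 5 Conclusion

A single randomized sequence can have expected G-efficiency $1-d^{1+o(1)}/n$ at every sample size, on any set of experiments. The result has three limits. The construction is not computationally efficient. The factor $d^{o(1)}$ is not determined. Finally, the deterministic sequence is controlled on average over time, and we do not prove that all its prefixes satisfy the same bound. The analogous distinction between average and last iterates is significant for subgradient methods [12].

## References

[1] G. Rizk, I. Colin, A. Thomas, M. Draief. Refined bounds for randomized experimental design. arXiv:2012.15726, 2020.

[2] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.* 12, 1960.

[3] H. P. Wynn. The sequential generation of D-optimum experimental designs. *Ann. Math. Statist.* 41, 1970.

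[4] F. Pukelsheim, S. Rieder. Efficient rounding of approximate designs. *Biometrika* 79, 1992.

[5] M. Soare, A. Lazaric, R. Munos. Best-arm identification in linear bandits. *NeurIPS*, 2014.

[6] T. Fiez, L. Jain, K. Jamieson, L. Ratliff. Sequential experimental design for transductive linear bandits. arXiv:1906.08399, 2019.

[7] V. Madan, M. Singh, U. Tantipongpipat, W. Xie. Combinatorial algorithms for optimal design. *COLT*, 2019.

[8] A. Bhaskara, S. Mahabadi, A. Vakilian. Tight bounds for volumetric spanners and applications. arXiv:2310.00175, 2023.

[9] Z. Allen-Zhu, Y. Li, A. Singh, Y. Wang. Near-optimal discrete optimization for experimental design: a regret minimization approach. arXiv:1711.05174, 2017.

[10] L. C. Lau, H. Zhou. A spectral approach to network design. arXiv:2003.07810, 2020.

[11] J. Kulkarni, V. Reis, T. Rothvoss. Optimal online discrepancy minimization. *STOC*, 2024.

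[12] M. Zamani, F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

[13] N. Bansal. On a generalization of iterated and randomized rounding. *STOC*, 2019.

[14] J.-J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. *J. Differential Equations* 26, 1977.

[15] M. Hadac, S. Herr, H. Koch. Well-posedness and scattering for the KP-II equation in a critical space. *Ann. Inst. H. Poincaré C* 26, 2009.

[16] M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. System Sci.* 47, 1993.

[17] T. Bonnesen, W. Fenchel. *Theorie der konvexen Körper*. Springer, 1934.

## A Construction of the cycles

We arrange experiments in nested blocks and repair the error of each block with additional experiments. These must be arranged in turn, which gives a recursion whose mass decreases at each generation. The repairs are computed for all scales together, so that each one is paid for once over the whole interval of scales on which it is used.

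### A.1 Additional notations

Set
$$b=\lceil d^{1/Q^2}\rceil,\qquad h=b^2Y^{1/Q},\qquad\theta=b^2/h=Y^{-1/Q}.$$
We write $A\lesssim B$ for $A\le(\log d)^{O(1)}B$. A quantity is *negligible* if its norm is at most $\eta\,d^{O(1)}$. Every $O(1)$ depends only on $Q$. The recursion has bounded depth. All its index sets have $O(1)$ coordinates and $d^{O(1)}$ elements, and all masses $M$ and sizes $E$ below are at most $d^{O(1)}$.

**Arrays.** Let $V=[n_1]\times\dots\times[n_g]$, whose elements are called cells. If $g=0$, there is one cell. For an array $w\in\mathcal H^V$ and a prefix $p$, let $w_p$ be the sum of $w_v$ over the cells extending $p$. Write $v|l$ for the prefix of $v$ of length $l$, and define
$$\|w\|_V^2=\sum_{l=1}^g\ \sum_{p\text{ of length }l}\|w_p\|^2 .$$
An array is *centered* if its total $w_\emptyset$ is zero. Constant arrays are orthogonal to centered ones. Hence centering, which subtracts $w_\emptyset/|V|$ from every cell, does not increase $\|\cdot\|_V$.

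**Sizes.** An indexed collection of intervals of $\Lambda$ is *sparse* if each scale belongs to $\lesssim1$ of them. A family of arrays $(w^\lambda)_{\lambda\in\Lambda}$ has *size $E$* if $\sum_\lambda R_\lambda\|w^\lambda_\emptyset\|^2\lesssim E$ and
$$w^\lambda=\sum_{I\ni\lambda}w_I+\text{negligible},\qquad\sum_I\|w_I\|_V^2\lesssim E,$$
for some sparse collection of intervals and some centered arrays $w_I$. The *pieces* $w_I$ do not depend on $\lambda$.

**Runs.** A *run following* $w\in\mathcal H$ is a finite sequence of pairs $(N,t)$, starting at $(0,0)$ and ending with $t=1$. Each move increases $t$, adds one experiment to $N$, or adds a fractional step to $N$. The *states* of the run are the matrices $a(N)-tw$, and its *error* is its last state.

At a given scale, the run has *level $L$ with offset $o$* if every state plus $o$ is $L$-good. In particular, $o$ itself is $L$-good.

By convexity, increases of $t$ can be subdivided without changing the level. Runs following $w$ and $w'$ can therefore be *merged* into a run following $w+w'$, by keeping their values of $t$ equal. Errors, offsets and levels add.

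**Schemes.** A *scheme* for a family $(w^\lambda)$ specifies, for each $\lambda$:

- a centered array $Z^\lambda$ and a matrix $z^\lambda\in\mathcal H$;
- in each cell $v$, a run following $w_v^\lambda$ with offset $z^\lambda+\sum_{1\le l<g}Z^\lambda_{v|l}$.

Its *level* is the largest level of its runs. Its *fractional mass* is the maximum over $\lambda$ of the total mass of the fractional steps in all cells.

Let $e^\lambda$ be the array of errors and $N^\lambda$ the total measure used in all cells. The scheme has *size $E$ over the baseline $c_0$* if $(e^\lambda)$ and $(Z^\lambda)$ have size $E$, and
$$|N^\lambda|\lesssim E,\qquad c(N^\lambda)\ge c_0,\qquad\sum_\lambda\Big(\frac{\|z^\lambda\|^2}{R_\lambda}+\lambda\big(c(N^\lambda)-c_0\big)\Big)\lesssim E .$$

Given one scheme for each interval of a sparse collection, we *glue* them by merging, at scale $\lambda$, those with $I\ni\lambda$. The level grows by a factor $\lesssim1$. Baselines and fractional masses add over the intervals containing $\lambda$. The sizes add over all intervals, up to a factor $\lesssim1$. Indeed, we intersect the intervals of each scheme's pieces with its interval $I$, and apply Cauchy–Schwarz to the quadratic sums.

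### A.2 Useful lemmas

**Lemma A.1 (Removing offsets).** *Let $Z$ be centered, and put $O_i(v)=z+\sum_{l=1}^iZ_{v|l}$. If $O_g(v)$ is $L$-good for all $v$, then so is $O_i(v)$ for all $v$ and all $0\le i\le g$.*

*Proof.* The average of $O_g$ over all cells is $z=O_0$, which is therefore $L$-good. Now let $p$ be a prefix of length $i\ge1$. The average of $O_g$ over the cells extending $p$ equals $O_{i-1}+sZ_p$ for some $s\ge1$. Thus $O_i=O_{i-1}+Z_p$ is a convex combination of this average and $O_{i-1}$. We conclude by induction on $i$. ∎

The next lemma is an elementary case of randomized iterated rounding; see [13].

**Lemma A.2 (Rounding).** *Let $m=(m_v)$ be an array of measures of total mass $M$. There is an array of measures $m'$ with at most $2(D+2)$ nonintegral weights, such that $\sum_vm'_v$ is equivalent to $\sum_vm_v$ and $\|a(m)-a(m')\|_V^2\le2gM$.*

*Proof.* Equivalence imposes $D+2$ linear constraints. The quadratic form $u\mapsto\|a(u)\|_V^2$ on signed weights has diagonal entries at most $g$.

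Suppose that $k>2(D+2)$ weights are nonintegral. The perturbations of these weights that respect the constraints form a space of dimension greater than $k/2$. The trace of the form on this space is at most $gk$. It therefore contains $u\ne0$ with $\|a(u)\|_V^2\le2g\sum_{x,v}u_{x,v}^2$.

Move along $u$ or $-u$ until another weight becomes integral, choosing the direction so that the move has mean zero, and repeat. Each weight stays between its original floor and ceiling, so its final variance is at most its original value. Orthogonality of martingale increments gives $\mathbb E\|a(m)-a(m')\|_V^2\le2gM$. ∎

The following lemma is what makes costs summable over the scales. Its iteration is in the spirit of Moreau's sweeping process [14]. Its last step adapts the decomposition of functions of bounded quadratic variation into step functions [15].

**Lemma A.3 (Repair at all scales).** *Let $g\ge1$, and let $w$ be centered with $\|w\|_V^2\le E$. There are arrays of measures $F^\lambda$ such that $y^\lambda=a(F^\lambda)-w$ satisfies:*

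- *(a) The matrix $\sum_{l=1}^gy^\lambda_{v|l}+R_\lambda y^\lambda_\emptyset$ is $h$-good at scale $\lambda$, for every $v$.*
- *(b) The family $(y^\lambda)$ has size $E$, and $\sum_\lambda\lambda\,c(F^\lambda)\le3E$.*
- *(c) For a sparse collection, $F^\lambda=\sum_{I\ni\lambda}F_I+\rho^\lambda$, where all terms are arrays of measures, $\sum_I|F_I|\lesssim E/h$ and $|\rho^\lambda|\le\min(1,E)$.*

*Here masses and values of $c$ are summed over the cells.*

*Proof.* Define
$$T(F)=\|a(F)_\emptyset\|^2/Y+c(F),\qquad J_\lambda(F)=\|a(F)-w\|_V^2+\lambda T(F).$$
Start from $F^{2\lambda_{\max}}=0$. For decreasing $\lambda$, let $F^\lambda$ minimize
$$J_\lambda(F)+h\|F-F^{2\lambda}\|_1$$
over arrays of measures, where $\|\cdot\|_1$ is the sum of absolute weights. The one-sided derivative with respect to the weight of $x$ in cell $v$ gives
$$2\Big\langle a_x,\sum_{l=1}^g y^\lambda_{v|l}+R_\lambda y^\lambda_\emptyset\Big\rangle+\lambda c_x+h\ge0 .$$
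This proves (a).

Put $P_\lambda=J_\lambda(F^\lambda)$. Comparison with $F^{2\lambda}$ yields
$$P_\lambda+h\|F^\lambda-F^{2\lambda}\|_1\le P_{2\lambda}-\lambda T(F^{2\lambda}).\tag{2}$$
So $P_\lambda\in[0,E]$ is nondecreasing in $\lambda$. Summing (2) and using $\lambda_0T(F^{\lambda_0})\le E$ gives $\sum_\lambda\lambda T(F^\lambda)\le3E$. This bounds both $\sum_\lambda\lambda c(F^\lambda)$ and $\sum_\lambda R_\lambda\|y^\lambda_\emptyset\|^2$. Since $R_\lambda\ge\eta^{-2}$, every $y_\emptyset^\lambda$ is negligible.

For $\lambda<\lambda'$, inequality (2) bounds the total variation of $F$ between these scales by $(P_{\lambda'}-P_\lambda)/h$. The optimality of $F^\lambda$ and the quadratic term of $J_\lambda$ also give
$$\|y^\lambda-y^{\lambda'}\|_V^2\le J_\lambda(F^{\lambda'})-P_\lambda+h\|F^{\lambda'}-F^\lambda\|_1\le2(P_{\lambda'}-P_\lambda).\tag{3}$$

Let $L\lesssim1$ be the least nonnegative integer with $2^{-L}E\le\eta^2$. For $0\le j\le L$, partition $\Lambda$ according to which of the $2^j$ dyadic subintervals of $[0,E]$ contains $P_\lambda$. The parts are intervals, and they form a tree. For a part $I$ with parent $I'$, let $y_I$ be the centering of $y^{\max I}-y^{\max I'}$, and let
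$$F_I=\min_{\lambda\in I}F^\lambda-\min_{\lambda\in I'}F^\lambda,$$
where minima are taken weight by weight. At the root, omit the subtracted terms.

At depth $j$, (3) and the variation bound give
$$\|y_I\|_V^2\le4E2^{-j},\qquad|F_I|\le2E2^{-j}/h .$$
There are at most $2^j$ parts at this depth. Both decompositions telescope along the branch containing $\lambda$. The remainder for $y^\lambda$ is negligible, and the remainder for $F^\lambda$ is nonnegative with mass at most $2^{-L}E/h$. This proves (b) and (c). ∎

### A.3 The recursion

**Lemma A.4.** *The following statements hold for $0\le q\le Q$.*

*$(\mathrm M_q)$ Let $m$ be an array of measures of total mass $M$. The constant family $a(m)$ has a scheme of size $b^2M$ over the baseline $c(m)$, with level $\lesssim hb^q$, fractional mass $\lesssim M\theta^q+D$, and $|N^\lambda|\ge M$.*

*$(\mathrm W_q)$ Every family of size $E$ has a scheme of size $E$ over the baseline $0$, with level $\lesssim hb^q$ and fractional mass $\lesssim E\theta^q/h+D$.*

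*Proof.* For $(\mathrm M_0)$, add $m_v$ in equal fractional steps, increasing $t$ proportionally after each. The level is $1$, and all errors and offsets vanish.

**$(\mathrm M_q)$ implies $(\mathrm W_q)$.** First consider a single centered array $w$ with $\|w\|_V^2\le E$. We may assume $g\ge1$, since otherwise $w=0$.

Apply Lemma A.3. Apply $(\mathrm M_q)$ to each $F_I$, glue the schemes, and merge in $\rho^\lambda$ by fractional steps. This gives runs following $a(F_v^\lambda)$. If we regard them as following $w_v$ instead, their states are shifted by $t\,y_v^\lambda$.

Let $Z^\lambda$ be the centering of $y^\lambda$, and put
$$z^\lambda=R_\lambda y^\lambda_\emptyset,\qquad o_v=z^\lambda+\sum_{1\le l<g}Z_{v|l}^\lambda .$$
Centering changes $y^\lambda$ negligibly. By (a) and Lemma A.1, both $o_v$ and $o_v+y^\lambda_v$ are $(h+2)$-good. So is $o_v+ty_v^\lambda$ for $0\le t\le1$.

Adding $o_v$ to the offsets thus gives a scheme for $w$ of level $\lesssim hb^q$. By (b) and (c), its size over the baseline $0$ is $\lesssim E+b^2E/h\lesssim E$. Its fractional mass is $\lesssim E\theta^q/h+D$.

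For a general family, treat each piece in this way and glue. The negligible remainder adds at most $1$ to the level and is absorbed in the error. Its total is $w^\lambda_\emptyset$, which is controlled by the definition of size.

**$(\mathrm W_q)$ implies $(\mathrm M_{q+1})$.**

*Step 1: rounding.* Apply Lemma A.2 and write $m'=\Pi+\rho$, where $\Pi$ is integral and $|\rho|\le\min(M,2D+4)$. Follow $a(\rho)$ by fractional steps. Follow the centered array $a(m)-a(m')$ using $(\mathrm W_q)$. We will merge these two schemes with a scheme for $a(\Pi)$. Note that $m'$ has the same total mass and baseline as $m$.

*Step 2: blocks.* Choose an integer $k=O(1)$ with $k\ge1$ and $b^k\ge M$. In each cell $u\in V$, list the experiments of $\Pi_u$ and pad the list with empty slots to length $b^k$.

Each slot gives a *block of rank $0$*: the run following $a(\Pi_u)/b^k$ that performs the slot's experiment, if any, and then sets $t=1$. It has level $2$ with offset $o^{(0)}_u=0$. The errors form an array $e^{(0)}$ on $V\times[b^k]$. They sum to zero within each $u$, and their squared norms sum to at most $M$. So $e^{(0)}$ has size $M$.

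Suppose that blocks of rank $i<k$ have been built, with a family of errors $e^{(i)}$ of size $M$ on $V\times[b^{k-i}]$. Within each $u$, partition these blocks uniformly at random into groups of $b$, using the same partition at all scales. For each piece $w$ of $e^{(i)}$, the expected sum of the squared norms of the group sums in $u$ is
$$(1-p)\sum_j\|w_{u,j}\|^2+p\|w_u\|^2,$$
where $p$ is the probability that two distinct blocks share a group. Sums over shorter prefixes do not change. We can therefore fix the partitions so that the family $s$ of group sums, on $V\times[b^{k-i-1}]$, has size $M$.

Apply $(\mathrm W_q)$ to $-s$. The resulting runs have states $a(N)+ts_v$ and errors $e^{(i+1)}$ of size $M$. Their offsets depend only on $u$ and the scale:
$$o_u^{(i+1)}=z^{(i+1)}+\sum_{l=1}^gZ^{(i+1)}_{u|l}.$$
A *block of rank $i+1$* consists of the $b$ blocks of a group, one after another, followed by the experiments and fractional steps of this new run. It follows $a(\Pi_u)/b^{k-i-1}$ and has error $e^{(i+1)}_v$. During its final part, its state is
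$$s_v+a(N)=(1-t)s_v+\big(a(N)+ts_v\big).$$

After $k$ rounds, each $u$ contains one block, which follows $a(\Pi_u)$. Any state of this block is a sum of at most $b$ terms of each rank $i$. Each term is an error $e^{(i)}_v$ or a state of the run that produced it, multiplied by a number in $[0,1]$. Such a term plus $o_u^{(i)}$ is good at level $\lesssim hb^q$, and so is $o_u^{(i)}$ alone.

The block therefore has level $\lesssim hb^{q+1}$ with offset
$$b\sum_io_u^{(i)}=z^*+\sum_{l=1}^gZ^*_{u|l}.$$
Here $z^*=b\sum_iz^{(i)}$, and $Z^*_u=b\sum_iZ^{(i)}_u$ defines a centered array on $V$. The family $Z^*$ has size $b^2M$, and $\sum_\lambda\|z^{*\lambda}\|^2/R_\lambda\lesssim b^2M$.

*Step 3: the last offset.* If $g=0$, this offset already has the required form. If $g\ge1$, it contains the extra term $Z_u^*$, which we supply by experiments.

Put $o_u=z^*+\sum_{1\le l<g}Z^*_{u|l}$. By Lemma A.1, both $o_u$ and $o_u+Z_u^*$ are good at level $\lesssim hb^{q+1}$. Apply $(\mathrm W_q)$ to $Z^*$, obtaining offsets $o'_u$ and errors $e'_u$. Perform the experiments and fractional steps of this run before the block of Step 2.

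During this prefix, the state is $(a(N)-tZ_u^*)+tZ_u^*$. Afterwards, it is $e'_u+Z^*_u$ plus a state of the block. In both cases, adding $o_u+o'_u$ gives a good matrix at level $\lesssim hb^{q+1}$. This offset has the required form. The final error is $e'+Z^*+e^{(k)}$, which has size $b^2M$.

Altogether we used $m'$ and $O(1)$ applications of $(\mathrm W_q)$ to families of size $b^2M$. This gives the claimed size over the baseline $c(m)$, as well as $|N^\lambda|\ge M$. The fractional mass is
$$\lesssim b^2M\theta^q/h+D=M\theta^{q+1}+D .$$
∎

*Proof of Proposition 3.2.* Apply $(\mathrm M_Q)$ with one cell and $m=Y\mu$. Since $a(m)=0$ and $c(m)=0$, the states are the matrices $a(N)$ and the error is $a(N^\lambda)$. The level is $\lesssim hb^Q\le2^{Q+2}d^{32/Q}$. The mass and the charge are $\lesssim b^2Y$, and the fractional mass is $\lesssim1+D$. The stated bounds follow for large $d$. ∎

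## B Construction of the corrections

We first show that a random correction can be cancelled at a polynomial expected cost.

**Lemma B.1.** *Let $W$ be a centered, finitely supported random vector in $\mathbb R^k$. Let $\tau(w)$ be the least $t\ge0$ such that $-w\in t\operatorname{conv}(\operatorname{supp}W)$. Then $\mathbb E\,\tau(W)\le k$.*

*Proof.* Restrict to the span of the support, so that the origin is interior to its convex hull. The set
$$P=\{y:\ 1+\langle y,w\rangle\ge0\text{ for all }w\in\operatorname{supp}W\}$$
is a convex body. By polarity, $\tau(w)=\max_{y\in P}\langle y,w\rangle$.

The Minkowski–Radon inequality [17] states that a nonnegative affine function on a convex body of dimension at most $k$ is bounded by $k+1$ times its value at the centroid. If $y_0$ is the centroid of $P$, this gives $1+\tau(W)\le(k+1)(1+\langle y_0,W\rangle)$. Take expectations. ∎

To treat every input $w$ with a single distribution, we split it into two random inputs, as in the self-correction of programs [16].

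*Proof of Proposition 3.3.* Identify $\mathcal H$ with $\mathbb R^D$. Let $\mathcal G$ and $\mathcal G'$ be the sets of points of $d^{-1}\mathbb Z^D$ whose coordinates are bounded in absolute value by $d^4$ and $d^4+d^2$, respectively. Then $|\mathcal G'|\le e|\mathcal G|$, and $\|\xi\|^2\le4d^{10}$ on $\mathcal G'$.

Consider the laws of pairs $(\xi,F)$, where $\xi$ is uniform on $\mathcal G'$ and $F$ is an integer measure. Writing $\bar F=\mathbb EF$, minimize
$$\mathbb E\|\xi+a(F)\|^2+\mathbb E|F|+R_\lambda\|a(\bar F)\|^2+\lambda c(\bar F).$$
The infimum $P_\lambda$ is at most $4d^{10}$. It is attained, because along a minimizing sequence the laws are tight and $a(F)$ is uniformly integrable, so that Fatou's lemma applies. By Carathéodory's theorem, we may take a minimizer with finite support.

Let $z=R_\lambda a(\bar F)$. Moving a small probability from a pair $(\xi,F)$ in the support to $(\xi,F+\delta_x)$ cannot decrease the objective. Therefore
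$$2\langle a_x,\xi+a(F)+z\rangle+2+\lambda c_x\ge0,$$
and $\xi+a(F)+z$ is $1$-good. Using the same law at scale $\lambda/2$ shows that
$$R_\lambda\|a(\bar F)\|^2+\lambda c(\bar F)\le2(P_\lambda-P_{\lambda/2}).$$
The left sides thus sum to at most $8d^{10}$ over $\Lambda$. Setting $\pi^\lambda=6d^2\bar F$ and $\tilde z^\lambda=2z$ gives the bounds on mass and charge.

Now let $\|w\|\le d^2$, and round $w$ to a nearest point $w'$ of $d^{-1}\mathbb Z^D$, so that $\|w-w'\|\le1$. Draw $\xi_1$ uniformly in $\mathcal G$ and set $\xi_2=w'-\xi_1\in\mathcal G'$. Draw each $F_i$ from the optimal conditional law given $\xi_i$. The law of each pair $(\xi_i,F_i)$ is at most $e$ times the optimal law.

Apply Lemma B.1 to the centering $W$ of $(a(F),c(F),|F|)$ under the optimal law, and let $W_i$ be its value at $F_i$. Since $D+2\le d^2$, some outcome satisfies
$$t:=\tau(W_1)+\tau(W_2)\le2ed^2\le6d^2-2 .$$
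Fix this outcome and take $F=F_1+F_2$. Then $w+a(F)+\tilde z^\lambda$ is $3$-good.

By the definition of $\tau$, some measure can be added to $F$ to make it equivalent to $(2+t)\bar F$. Let $F^\circ$ be this measure plus $(6d^2-2-t)\bar F$. ∎

## C Proof of Theorem 3.1

### C.1 The first experiments

We start with Wynn's rule [3] and the usual determinant argument.

**Lemma C.1.** *There is a sequence such that, for all $n\ge d$,*
$$\sum_{m\le n}\ell_m\le Cnd\log n,\qquad n/d-(\det S_n)^{1/d}\le C\log n .$$

*Proof.* Write $\gamma_m=(\det S_m)^{1/d}$, $r_m=r(S_m)$ and $\Delta_m=m/d-\gamma_m$. By Cauchy–Binet, $d$ independent draws from $\mu$ have $\mathbb E\det S_d=d!/d^d$. We can therefore choose the first $d$ experiments so that $\gamma_d\ge1/e$. Afterwards, always choose an experiment of largest variance.

Averaging variances under $\mu$ gives $1/r_m\ge\operatorname{tr}(S_m^{-1})/d$. The arithmetic–geometric mean inequality then gives $r_m\le\gamma_m\le m/d$. Moreover,
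$$\gamma_{m+1}=\gamma_m(1+1/r_m)^{1/d}\ge\gamma_m+\frac{\gamma_m}{d(r_m+1/2)}.$$
By induction, $\gamma_m\ge m/(ed)$. Applying $t\ge2-1/t$ to $t=\gamma_m/(r_m+1/2)$ yields
$$\Delta_{m+1}\le\Delta_m-\frac{\gamma_m-r_m}{m}+\frac e{2m}.$$
Thus $\Delta_n$ and $\sum_{m=d}^n(\gamma_m-r_m)/m$ are both at most $C\log n$. We conclude using $\ell_m=d(\Delta_m+\gamma_m-r_m)$ for $m\ge d$, and $\ell_m\le d$ for $m<d$. ∎

Stop this sequence at a time $n_0\in[4H\lambda_0,8H\lambda_0]$ with $\ell_{n_0}\le Cd\log n_0$, and call its multiset $\Omega_0$. Note that $\log n_0\le H$ for large $d$.

Let $\beta=\operatorname{tr}(S_{n_0})/d$, and write the eigenvalues of $S_{n_0}$ as $\beta t_i$. Then $c(\Omega_0)=n_0/d-\beta\le\Delta_{n_0}$, and
$$\sum_i(t_i-1-\log t_i)=d\log(\beta/\gamma_{n_0})\le d\Delta_{n_0}/\gamma_{n_0}.$$
The right side is negligible, so all $t_i$ lie in $[1/2,2]$. On this interval, $(t-1)^2\le C(t-1-\log t)$. Consequently,
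$$\ell_{n_0}\le CdH,\qquad c(\Omega_0)\le CH,\qquad\|a(\Omega_0)\|^2\le Cn_0\Delta_{n_0}\le CH^2\lambda_0.\tag{4}$$

### C.2 The rest of the sequence

For increasing $\lambda\in\Lambda$, *epoch* $\lambda$ consists of $8HR_\lambda$ repetitions of the cycle of Proposition 3.2. Its experiments are performed, while its fractional steps are added to a measure $\nu$ called the *debt*. Each cycle performs at least $Y/2$ experiments, so $n\ge4H\lambda$ throughout epoch $\lambda$.

A *checkpoint* takes place at the start of each cycle, and whenever the fractional mass added since the last checkpoint reaches $1$. It has three operations.

1. Add to the debt the measure $F^\circ$ from the preceding checkpoint, if there is one.
2. Replace the debt by an equivalent measure with at most $D+2$ support points, using Carathéodory's theorem. Perform its integer parts, leaving a debt $\nu$ of mass at most $d^2$.
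3. Apply Proposition 3.3 to $-a(\nu)$ and perform $F$.

There are at most $2d^3$ checkpoints per cycle. Each performs at most $3d^{13}$ experiments.

Each checkpoint is followed by a *greedy phase*, which supplies the offsets and compensates for the accumulated drift. To define it, put
$$\kappa=d/\lambda,\qquad\hat z=z^\lambda+\tilde z^\lambda,\qquad p^\lambda=\hat z+\kappa\big(\hat z^2-\|\hat z\|^2I/d\big).$$
Let $B$ be the sum of $\Omega_0$, the measures $N^{\lambda'}$ of all cycles before the current one, the measures $\pi^{\lambda'}$ of all checkpoints before the latest one, and all experiments of greedy phases so far. Set
$$u=a(B)-p^\lambda,\qquad v(u)=\max_{x\in\mathcal X}\big(-\langle a_x,u-\kappa u^2\rangle-\lambda c_x\big).$$
As long as $v(u)>2$, the greedy phase performs a maximizer $x$, which replaces $u$ by $u+a_x$.

Let $\Omega$ be the multiset of all experiments performed so far. Outside checkpoints, $\Omega+\nu$ is equivalent to $B+N+F$, where $N$ is the partial sum of the current cycle and $F$ is the latest correction. Hence
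$$a(\Omega)=u+p^\lambda+w,\qquad w=a(N)+a(F)-a(\nu).\tag{5}$$
The debt grows by at most $2$ between checkpoints. By the two propositions, $w+\hat z$ is $(H+5)$-good at scale $\lambda$, and $\|w\|\le d^{O(1)}$.

**Lemma C.2.** *Every greedy phase terminates. During epoch $\lambda$,*
$$\|u\|^2+\|\hat z\|^2\le CH^3\lambda,\qquad c(\Omega)\le CH^3 .$$
*The sum of $v(u)$ over all greedy steps up to the end of this epoch is at most $CH^3\lambda$.*

*Proof.* The charge bounds give $\sum_\lambda\|\hat z\|^2/\lambda\le CH$. In particular, $\|p^\lambda\|\le2\|\hat z\|$. Define
$$A_\lambda=8HR_\lambda\|a(N^\lambda)\|+16Hd^3R_\lambda\|a(\pi^\lambda)\|+2\|p^\lambda\|+dH^4,$$
with the additional term $\|a(\Omega_0)\|$ when $\lambda=\lambda_0$. The charge bounds and (4) give $\sum_\lambda A_\lambda^2/\lambda\le CH^3$.

Let $U_\lambda=\sum_{\lambda'\le\lambda}A_{\lambda'}$. The sequence $U_\lambda/\sqrt\lambda$ is the convolution of $A_\lambda/\sqrt\lambda$ with $(2^{-j/2})_{j\ge0}$. Young's inequality gives
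$$\sum_\lambda U_\lambda^2/\lambda\le CH^3.\tag{6}$$

Consider the potential
$$\Phi(u)=\tfrac12\|u\|^2-\tfrac\kappa3\operatorname{tr}u^3,\qquad\psi=\sqrt{2\Phi}.$$
On the ball $\|u\|^2\le H^4\lambda$, the quantity $\kappa(\|u\|+1)$ is negligible. On this ball, $\psi$ is $2$-Lipschitz, $\|u\|\le2\psi(u)$, and $|\psi(u)-\|u\||\le dH^4$. Changing the scale therefore changes $\psi$ by at most $2dH^4$. A greedy step changes $\Phi$ by at most
$$\langle a_x,u-\kappa u^2\rangle+1\le-v(u)/2-\lambda c_x.\tag{7}$$

As long as $u$ stays in the ball, the initial value and all increases of $\psi$ through epoch $\lambda$ thus sum to at most $2U_\lambda$. It follows that $\|u\|\le4U_\lambda\le C\sqrt{H^3\lambda}$. A single move has norm at most $U_\lambda$, so for large $d$ it cannot take $u$ out of the ball. These estimates therefore hold throughout.

The initial value and all increases of $\Phi$ through epoch $\lambda$ sum to at most $4U_\lambda^2$. By (7), the greedy phases terminate, and their values of $v(u)$ sum to at most $8U_\lambda^2$. Also by (7), the greedy steps of epoch $\lambda$ contribute at most $4U_\lambda^2/\lambda$ to $c(\Omega)$.

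Finally, debts are nonnegative and each correction satisfies $c(F)\le c(\pi^\lambda)$. Using (4), (6) and the charge bounds,
$$c(\Omega)\le c(\Omega_0)+\sum_\lambda\Big(8HR_\lambda c(N^\lambda)+16Hd^3R_\lambda c(\pi^\lambda)+\frac{4U_\lambda^2}\lambda\Big)\le CH^3 .$$
∎

### C.3 Bounding the loss

Consider a moment of epoch $\lambda$ outside a checkpoint. Put $k=n/d-c(\Omega)$ and $E=a(\Omega)$, so that $S_n=kI+E$ by (1). Lemma C.2 and $n\ge4H\lambda$ give $dk\ge2H\lambda$ and $\|E\|\le k/2$.

Since $(1+t)^{-1}\le1-t+2t^2$ for $|t|\le1/2$,
$$x^\top S_n^{-1}x\le\frac1k\Big(1+\frac{s_x}k\Big),\qquad s_x=-dk\,c_x-\langle a_x,E\rangle+\frac2k\,x^\top E^2x.\tag{8}$$

By (5), $E=u+\hat z+w'$, where $w'=w+p^\lambda-\hat z$ has norm $d^{O(1)}$. We have $E^2\preceq3(u^2+\hat z^2+w'^2)$ and $6/k\le\kappa$. Every symmetric $A$ also satisfies $x^\top A^2x\le\langle a_x,A^2\rangle+\|A\|^2/d$. Therefore
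$$\frac2k\,x^\top E^2x\le\kappa\langle a_x,u^2+\hat z^2\rangle+\frac{\|u\|^2+\|\hat z\|^2}{\lambda}+1 .$$
In $s_x$, the term $\kappa\langle a_x,\hat z^2\rangle$ cancels against the quadratic part of $p^\lambda$. Since $dk\ge(H+6)\lambda$ and $w+\hat z$ is $(H+5)$-good, we obtain
$$s_x\le v(u)+(H+5)+CH^3 .$$
Inequality (8) gives $r(S_n)\ge k-\max(0,\max_xs_x)$, and hence
$$\ell_n\le d\big(CH^3+\max(v(u),0)\big).\tag{9}$$

We now bound $\ell_n$, for $n\ge n_0$, according to the origin of experiment $n+1$.

- If it is a step of a cycle, the preceding greedy phase has ended. Then $v(u)\le2$ and $\ell_n\le CdH^3$.
- If it is a greedy step, (9) applies. By Lemma C.2, the additional terms $d\,v(u)$ sum to at most $CdH^3\lambda$ through epoch $\lambda$.
- If it belongs to a checkpoint, the loss just before that checkpoint was at most $CdH^3$, by (9) or (4). Hence $\ell_n\le CdH^3+3d^{13}$. There are at most $CH\lambda d^{16}/Y$ such times through epoch $\lambda$, so their additional terms sum to at most $CH\lambda$.

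If time $N$ lies in epoch $\lambda$, then $N\ge\lambda$. Combining the three cases with Lemma C.1 for the initial times gives
$$\frac1N\sum_{n\le N}\ell_n\le CdH^3\le Cd^{1+99/Q}$$
for every $N$ less than the length of the constructed sequence. This length is at least $\lambda_{\max}$. We take $Q\ge99/\varepsilon$.

### C.4 Small dimensions, compact sets and the infinite horizon

The argument above applies once $d$ exceeds a threshold depending only on $\varepsilon$. Below this threshold we use apportionment [4]. Choose $\mu$ with $s\le d(d+1)/2+1$ support points. As $t$ increases, maintain the counts $\lceil t\mu_x\rceil$, adding experiments one at a time. Then $S_n\succeq(n-s)I/d$, so $\ell_n\le s$. This bound is absorbed in $C_\varepsilon$.

Finally, let $\mathcal X$ be compact. Choose finite spanning subsets converging to $\mathcal X$ in Hausdorff distance, and construct a sequence on each, with $\lambda_{\max}\to\infty$. By diagonal extraction, in the original coordinates, the $n$-th experiments converge for every $n$.

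The inequalities $S_n\succeq t\,xx^\top$ pass to the limit. The loss of the limiting sequence at each time is therefore at most the lower limit of the approximating losses. The bound on the average loss thus holds for every $N$. This proves the first statement of Theorem 3.1, from which the second was deduced in Section 3. ∎
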